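# On the Limits of Distance Metrics under Noise Masking in High Dimensional Space

Claude

*Autonomous unpublished manuscript*

**Abstract.** Aggarwal, Hinneburg and Keim recommended the Manhattan metric over the other $L_k$ norms in high dimension, and found experimentally that fractional metrics withstand noise masking even better. We determine how far both can be improved in a model of that experiment. A database holds $N$ independent records with $d$ i.i.d. attributes. The query is a copy of one record in which each attribute survives with probability $\varepsilon$ and is otherwise redrawn. The accuracy of a distance is the probability that the original record is the nearest neighbor of the query. For attributes with a symmetric log-concave density bounded away from zero on $(0,1)$, we prove that no norm fixed in advance exceeds the accuracy of $L_1$ by more than $O(\varepsilon\ln d+d^{-1/2})$, whatever the value of $N$. Fractional metrics, in contrast, are far from optimal in their class. For uniform attributes, fixed $N$ and $0<f<1$, the metric $L_f$ needs $\varepsilon$ of order $d^{-1/2}$. We construct a distance with the same weakened triangle inequality whose threshold is $1/d$ for $f\le 1/2$ and $(d\ln d)^{-1/(2f)}$ for $f>1/2$, and we prove that these orders are optimal.

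## 1 Introduction

In high dimension, the nearest and farthest neighbors of a query are often almost equally far away [2]. Aggarwal, Hinneburg and Keim [1] showed that the size of this effect for the $L_k$ metric depends on $k$. They concluded that $L_1$ is the best of the integral norms and that fractional values of $k$ are better still. One of their tests was *noise masking*, in which entries are replaced by random values. In that test $L_1$ tolerated more noise than $L_{10}$, and $L_{0.1}$ tolerated the most.

The analysis of contrast has since been made precise [3], and its limitations are known. The ordering in $k$ depends on the distribution [9], greater contrast need not give better classification [16], and for many distributions concentration holds uniformly in $k$ [20]. François, Wertz and Verleysen [8] argued from experiments that the metric should instead be matched to the noise. These studies compare members of the $L_k$ family. They leave open whether some other norm, perhaps with interacting coordinates and no permutation symmetry, tolerates much more masking.

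The usual way to match a metric to noise is maximum likelihood, which selects $L_1$ for Laplace noise [19]. Under masking, maximum likelihood counts exact agreements, and this count is not a norm. Our question is therefore one of mismatched decoding [18], with the decoder ranging over all norms on $\mathbb R^d$. The closest geometric result we know is Meyer's inequality [15] and its extension [13]: cross-polytopes minimize volume among convex bodies with given volumes of coordinate hyperplane sections. Thresholds of symmetric convex sets under Gaussian dilation are studied in [6]. These results do not compare retrieval probabilities.

We prove two results for retrieving a masked record from i.i.d. data.

* **The Manhattan metric is asymptotically the best of all norms.** For symmetric log-concave attributes with density bounded below on $(0,1)$, no norm fixed in advance gains more than $o(1)$ in accuracy. This holds at every masking level, provided $\ln N=o(d/\ln^2 d)$. For uniform data and $N\to\infty$ in this range, the best norm has a sharp threshold at $\varepsilon^2d=0.9\ln N$.
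* **Fractional metrics can be improved by a power of $d$.** For uniform data and fixed $N$, we find the exact order of the threshold among all homogeneous distances satisfying $\|x+y\|^f\le\|x\|^f+\|y\|^f$. It is polynomially smaller than the threshold of $L_f$ for every $0<f<1$.

The idea behind the first result is that a norm gains almost nothing from masking noise beyond what it gains from a suitable Laplace-type noise. Under the latter noise, $L_1$ is the best of all decision rules.

Section 2 treats norms and Section 3 treats fractional distances. Section 4 evaluates the constants, and Section 5 concludes. One technical lemma is proved in the Appendix.

## 2 Behavior of Arbitrary Norms under Noise Masking

Table 1 collects the notation. Throughout this section, the density $p$ of $\mathcal F$ is log-concave on $(0,1)$, satisfies $p(x)=p(1-x)$, and has $\inf p>0$. It is then also bounded above. Examples are the uniform distribution and symmetrically truncated Gaussians. The positive constants $c,C$ depend only on $\mathcal F$ and may change from line to line.

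**Table 1.** Notation

| Notation | Definition |
|---|---|
| $d,\ N$ | Dimension and number of records, both at least 2 |
| $X^1,\dots,X^N$ | Independent records drawn from $\mathcal F^d$ |
| $\varepsilon\in(0,1]$ | Survival probability ($1-p_c$ in [1]) |
| $q$ | Query: independently for each $i$, $q_i=X^1_i$ with probability $\varepsilon$, and otherwise $q_i$ is a fresh draw from $\mathcal F$ |
| $Y$ | The difference $X^1-q$ |
| $\mathrm{Acc}(D)$ | $P[\,D(Y)<\min_{j\ge2}D(X^j-q)\,]$ |
| $\mu_k,\ \sigma_k^2$ | $E\lvert U-V\rvert^k$ and $E\,\mathrm{var}[\lvert U-V\rvert^k\mid V]$, for independent $U,V\sim\mathcal F$ |
| $\kappa_k$ | $\mu_k/\sigma_k$ |

The experiment in [1] counts class label matches on real data. In our model the only correct answer is the record from which the query was made. We use the following classical result.

**Theorem 1 (Prékopa [17]).** *Marginals of log-concave functions are log-concave. A probability measure $P$ with a log-concave density satisfies $P(\theta A+(1-\theta)B)\ge P(A)^\theta P(B)^{1-\theta}$ for $0<\theta<1$ and nonempty sets $A,B$, each open or compact.*

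For a query coordinate $a\in(0,1)$, define three laws on $I_a=(-a,1-a)$:
$$P_a(dz)=p(a+z)\,dz,\qquad Q_a=\varepsilon\delta_0+(1-\varepsilon)P_a,\qquad R_a(dz)=\frac{e^{-\lambda|z|}}{\omega(a)}P_a(dz).$$
Here $\omega(a)$ is the normalizing constant, and $R_a$ has a log-concave density. We write $R_a g$ for $\int g\,dR_a$.

The query has law $\mathcal F^d$. Given $q$, the vector $Y$ has law $\prod_iQ_{q_i}$, and each $X^j-q$ with $j\ge2$ has law $\prod_iP_{q_i}$. Let $Y'$ have conditional law $\prod_iR_{q_i}$, independently of the other records. Let $\mathrm{Acc}'$ denote the accuracy with $Y'$ in place of $Y$.

We first choose $\lambda$. The proof combines the sign-change criterion for convex order [11] with a monotonicity argument as in [7].

**Lemma 1.** *There is $\varepsilon_0\in(0,1/2)$ such that for $\varepsilon\le\varepsilon_0$ some positive $\lambda=\varepsilon\mu_1/\sigma_1^2+O(\varepsilon^2)$ gives $E|Y'_1|=E|Y_1|$. For this $\lambda$, we have $Q_a-R_a=\varepsilon\delta_0+s_a(z)dz$ with $|s_a|\le C\varepsilon 1_{I_a}$. The average $s=\int s_a\,\mathcal F(da)$ satisfies $|s(z)|\le C\varepsilon(1-|z|)$, and*
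$$\int_{-1}^1 s(z)v(z)\,dz\ge0\tag{1}$$
*whenever $v$ is bounded and $v(z)/|z|$ is nondecreasing in $|z|$ on each side of zero.*

*Proof.* We have $E|Y_1|=(1-\varepsilon)\mu_1$. As a function of $\lambda$, the mean $E|Y_1'|$ is smooth, with value $\mu_1$ and derivative $-\sigma_1^2$ at zero. This gives $\lambda$. The bounds follow from
$$s_a(z)=p(a+z)\left(1-\varepsilon-e^{-\lambda|z|}/\omega(a)\right).$$
Since $p$ is symmetric, $s$ is even. The choice of $\lambda$ therefore gives $\int_0^1zs(z)\,dz=0$.

Let $\tilde p(z)=\int p(a)p(a+z)\,da$, and let $A_z$ have density $p(a)p(a+z)/\tilde p(z)$. For $0<z<1$,
$$s(z)=\tilde p(z)\left(1-\varepsilon-E\left[e^{-\lambda z}/\omega(A_z)\right]\right).$$
Take $0<z<z'<1$. By log-concavity, $p(a+z')/p(a+z)$ is nonincreasing in $a$, so $A_{z'}$ is stochastically smaller than $A_z$. By symmetry, $A_z+z$ has the law of $1-A_z$, so $A_{z'}+z'$ is stochastically larger than $A_z+z$. The quantile coupling thus has $0\le A_z-A_{z'}\le z'-z$.

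The function $\ln\omega(a)=\ln\int e^{-\lambda|x-a|}p(x)\,dx$ is $\lambda$-Lipschitz. Hence $e^{-\lambda z'}/\omega(A_{z'})\le e^{-\lambda z}/\omega(A_z)$, and $s/\tilde p$ is nondecreasing on $(0,1)$. Choose $z_0\in(0,1)$ with $s\le0$ on $(0,z_0)$ and $s\ge0$ on $(z_0,1)$. Then
$$\int_0^1sv=\int_0^1zs(z)\left(\frac{v(z)}z-\frac{v(z_0)}{z_0}\right)dz\ge0.$$
The negative half-line is treated in the same way. ∎

Inequality (1) holds only after averaging over the query coordinate. However, the radius that the original record must beat depends on the query, and conditioning on this radius changes the law of that coordinate. The next lemma allows for such a change. For a probability density $\rho$ with respect to $\mathcal F$, put
$$H(\rho)=\int(\sqrt\rho-1)^2\,d\mathcal F.$$

**Lemma 2.** *There is $C_0$, depending only on $\mathcal F$, with the following property. Let $\varepsilon\le\varepsilon_0$, $L\ge1$ and $\eta=C_0\varepsilon$, with $\eta\ln(L+2)\le1$. Put $B(u)=u-\eta\ln(2-\ln u)$. Then every log-concave $g:(-1,1)\to[e^{-L},1]$ and every density $\rho$ satisfy*
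$$\int\left[Q_a(B\circ g)-B(R_ag)\right]\rho(a)\,\mathcal F(da)\le C\varepsilon H(\rho).$$

The proof is in the Appendix. We next bound the total change over all coordinates, using a telescoping sum of the kind used by Csiszár and Körner [5].

**Lemma 3.** *Let $\varepsilon\le1/2$. Let $T$ take at most $M$ values and be conditionally independent of $Y$ given $q$. Let $\rho_i$ be the conditional density of $q_i$, with respect to $\mathcal F$, given $(T,Y_{<i},q_{>i})$. Then $\sum_{i=1}^d E\,H(\rho_i)\le C\ln M$.*

*Proof.* Put $V_i=(Y_{<i},q_{>i})$. Given $q_i$, the variable $Y_i$ is independent of $(T,V_i)$. The chain rule for mutual information gives
$$J_i:=I(T;q_i\mid Y_i,V_i)=I(T;Y_{<i},q_{\ge i})-I(T;Y_{\le i},q_{>i}).$$
Hence $\sum_iJ_i=I(T;q)-I(T;Y)\le\ln M$. It remains to show that $J_i\ge c\,EH(\rho_i)$.

Given $V_i$ and $Y_i=y\ne0$, the law of $q_i$ is $\pi_y(da)=p(a)p(a+y)\,da/\tilde p(y)$. Conditioning also on $T$ changes it to $\rho_i\pi_y/\pi_y(\rho_i)$. Given $(T,V_i)$, the density of $Y_i$ away from zero is $(1-\varepsilon)\tilde p(y)\pi_y(\rho_i)$.

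For any probability density $\psi$ with respect to a law $\pi$,
$$\pi(\psi\ln\psi)\ \ge\ 2-2\pi(\sqrt\psi)\ \ge\ \mathrm{var}_\pi\sqrt\psi.$$
Writing $r=\sqrt{\rho_i}$ and using the bounds on $p$, we obtain
$$J_i\ge\frac12E\int\tilde p(y)\,\mathrm{var}_{\pi_y}(r)\,dy\ge c\,E\iint(r(a)-r(b))^2(1-|a-b|)\,\mathcal F(da)\mathcal F(db).$$
Restrict $b$ to $(1/4,3/4)$, where $1-|a-b|\ge1/4$. The double integral is then at least $c\,\mathrm{var}_{\mathcal F}(r)$. Finally,
$$\mathrm{var}_{\mathcal F}(r)=1-(\mathcal Fr)^2\ge1-\mathcal Fr=H(\rho_i)/2.\qquad∎$$

We now replace the coordinates of $Y'$ by those of $Y$ one at a time, as in Lindeberg's method.

**Lemma 4.** *Let $\varepsilon\le\varepsilon_0$ and $L\ge1$. Let $g_1,\dots,g_M:(-1,1)^d\to[e^{-L},1]$ be log-concave. If $T\in\{1,\dots,M\}$ is conditionally independent of $(Y,Y')$ given $q$, then*
$$E\,g_T(Y)\le E\,g_T(Y')+C\varepsilon\,(\ln M+\ln(L+2)).$$

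*Proof.* We may assume $C_0\varepsilon\ln(L+2)\le1$, since otherwise the claim is trivial. For $0\le i\le d$, put
$$u_i=\int g_T(Y_1,\dots,Y_i,z_{i+1},\dots,z_d)\prod_{j>i}R_{q_j}(dz_j).$$
Condition on $(T,Y_{<i},q_{>i})$. By Theorem 1, $u_i=g(Y_i)$ for a fixed log-concave function $g:(-1,1)\to[e^{-L},1]$, and $u_{i-1}=R_{q_i}g$. Moreover, $q_i$ has density $\rho_i$, and $Y_i$ has law $Q_{q_i}$ given $q_i$. Lemma 2 gives
$$E[B(u_i)-B(u_{i-1})]\le C\varepsilon\,EH(\rho_i).$$
Sum over $i$ and apply Lemma 3. The result follows from $u-\eta\ln(L+2)\le B(u)\le u$. ∎

**Theorem 2.** *For all $d,N,\varepsilon$ and every norm $\|\cdot\|$ on $\mathbb R^d$,*
$$\mathrm{Acc}(\|\cdot\|)\le\mathrm{Acc}(L_1)+C\left(\varepsilon\ln d+d^{-1/2}\right).\tag{2}$$
*Also, uniformly in $\varepsilon$,*
$$\mathrm{Acc}(\|\cdot\|)\le\mathrm{Acc}(L_1)+C\ln d\,\sqrt{\ln(Nd)/d}.\tag{3}$$
*The norm may depend on $d,N,\varepsilon$ and $\mathcal F$, but not on the records or the query.*

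*Proof.* For (2) we may assume $\varepsilon\le\varepsilon_0$. Scale the norm so that its maximum on $[-1,1]^d$ is 1.

*Step 1: thin shells.* We claim that for every $q$ and every $t\ge0$,
$$P\left[t\le\|Y'\|<t+2d^{-4}\mid q\right]\le C/d.\tag{4}$$
Let $K$ be the open ball of radius $t+2d^{-4}$. Some coordinate vector has $\|e_i\|\ge1/d$. If $t<d^{-2}$, each line parallel to $e_i$ meets $K$ in length at most $6/d$, which proves (4).

If $t\ge d^{-2}$, put $\theta=t/(t+2d^{-4})\ge1-2d^{-2}$. The density $r_a$ of $R_a$ is log-concave and lies between $c$ and $C$ on $I_a$. Hence $r_a(\theta z)\ge r_a(z)^\theta r_a(0)^{1-\theta}\ge e^{-C(1-\theta)}r_a(z)$. A change of variables gives
$$P[Y'\in\theta K\mid q]\ge\theta^de^{-C(1-\theta)d}\,P[Y'\in K\mid q],$$
which again proves (4).

*Step 2: changing the noise.* Let $\Delta=\min_{j\ge2}\|X^j-q\|$, and let $T$ be $\Delta$ rounded up to a multiple of $d^{-4}$. Apply Lemma 4 to the functions
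$$g_t(z)=\exp\left(-d^5(\|z\|-t)_+\right),\qquad t=0,d^{-4},\dots,1,$$
with $M=d^4+1$ and $L=d^5$. Since
$$1\{\|z\|<\Delta\}\le g_T(z)\le1\{\|z\|<\Delta+2d^{-4}\}+e^{-d},$$
estimate (4) gives
$$\mathrm{Acc}(\|\cdot\|)\le\mathrm{Acc}'(\|\cdot\|)+C(\varepsilon\ln d+1/d).\tag{5}$$

*Step 3: maximum likelihood.* Let $E_0$ denote expectation when the query and all records are independent. If instead $X^j-q$ has the conditional law of $Y'$, the likelihood ratio is
$$\Lambda_j=e^{-\lambda\|X^j-q\|_1}\Big/\prod_i\omega(q_i).$$
The events that record $j$ is the unique nearest neighbor are disjoint. By symmetry among the records,
$$\mathrm{Acc}'(\|\cdot\|)\le\frac1N E_0\max_j\Lambda_j=\mathrm{Acc}'(L_1).\tag{6}$$

*Step 4: changing the noise back.* Given $q$, both $\|Y\|_1$ and $\|Y'\|_1$ are sums of $d$ independent variables in $[0,1]$, each with variance at least $c$. The variances of the two sums differ by at most $C\varepsilon d$. Their means differ by $\sum_i\xi(q_i)$, where $|\xi|\le C\varepsilon$ and $E\xi(q_i)=0$ by Lemma 1. By the Berry–Esseen theorem, their conditional distribution functions differ uniformly by at most
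$$C\Big(d^{-1/2}+\varepsilon+d^{-1/2}\Big|\sum_i\xi(q_i)\Big|\Big).$$
Since $E|\sum_i\xi(q_i)|\le C\varepsilon\sqrt d$, we obtain
$$|\mathrm{Acc}'(L_1)-\mathrm{Acc}(L_1)|\le C(\varepsilon+d^{-1/2}).\tag{7}$$
Equations (5)–(7) prove (2).

For (3), note that $\|X^j-q\|_1-\|Y\|_1$ is a sum of $d$ i.i.d. terms in $[-1,1]$ with mean $\varepsilon\mu_1$ when $j\ge2$. Hoeffding's inequality gives $\mathrm{Acc}(L_1)\ge1-1/d$ once $\varepsilon\ge\mu_1^{-1}\sqrt{2\ln(Nd)/d}$. For smaller $\varepsilon$, apply (2). ∎

The term $\varepsilon\ln d$ in (2) is optimal up to the logarithm. With $d$ and $\varepsilon$ fixed, $\mathrm{Acc}(L_1)\to P[Y=0]=\varepsilon^d$ as $N\to\infty$. For each $N$, the norm $|x_1|+t\|x\|_1$ has accuracy at least $\varepsilon-o(1)$ as $t\downarrow0$.

The theorem determines the best attainable accuracy. Let $\Phi$ be the standard normal distribution function, and put $\Psi_N(s)=\int\Phi(x+s)^{N-1}d\Phi(x)$.

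**Corollary 1.** *Let $N$ be fixed, $d\to\infty$ and $\varepsilon\sqrt d\to\tau\in[0,\infty)$. Then $\mathrm{Acc}(L_k)\to\Psi_N(\kappa_k\tau)$ for each fixed $0<k<\infty$. The supremum of the accuracy over all norms tends to $\Psi_N(\kappa_1\tau)$.*

*Proof.* Consider the vector with entries $d^{-1/2}\sum_i\left(|X_i^j-q_i|^k-P_{q_i}|z|^k\right)$ for $1\le j\le N$. Its mean tends to $(-\tau\mu_k,0,\dots,0)$, and its covariance tends to $\sigma_k^2$ times the identity. The central limit theorem for bounded triangular arrays gives the first claim. Theorem 2 gives the second. ∎

**Corollary 2.** *Let $d,N\to\infty$ with $\ln N=o(d/\ln^2d)$, and let $\varepsilon=\tau\sqrt{\ln N/d}$ for fixed $\tau>0$. If $\tau>\sqrt2/\kappa_1$, then $\mathrm{Acc}(L_1)\to1$. If $\tau<\sqrt2/\kappa_1$, the accuracy tends to zero uniformly over all norms.*

*Proof.* By (2) and (7), it suffices to consider $\mathrm{Acc}'(L_1)$. In that model, $\ln\Lambda_1$ is a sum of $d$ i.i.d. terms bounded by $\lambda$ in absolute value. Their mean is $\lambda^2\sigma_1^2/2+O(\lambda^3)$. By Chebyshev's inequality, $\ln\Lambda_1/\ln N\to\kappa_1^2\tau^2/2$ in probability.

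For $\gamma>0$ we have the standard coding bounds
$$P[\Lambda_1>\gamma]-N/\gamma\le\mathrm{Acc}'(L_1)\le P[\Lambda_1>\gamma]+\gamma/N.$$
The first uses $E\Lambda_j=1$ for $j\ge2$. The second uses the fact that success has probability $1/N$ under independence. Take $\gamma=N^b$ with $b$ strictly between $1$ and $\kappa_1^2\tau^2/2$. ∎

## 3 Fractional Distances

In this section $\mathcal F$ is uniform and $f\in(0,1)$ is fixed. Constants may depend on $f$. An **$f$-norm** is a function $\|\cdot\|$ that is positive away from zero and satisfies
$$\|tx\|=|t|\,\|x\|,\qquad\|x+y\|^f\le\|x\|^f+\|y\|^f.$$
Such a function is continuous on $\mathbb R^d$, and $L_f$ is an example. By Corollary 1, $L_f$ does no better than guessing when $\varepsilon=o(d^{-1/2})$ and $N$ is fixed. We show that the threshold for the whole class is
$$\varepsilon_f(d)=\begin{cases}1/d,&0<f\le1/2,\\ (d\ln d)^{-1/(2f)},&1/2<f<1.\end{cases}$$

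The construction uses the slack in the weakened triangle inequality to add an order statistic to a norm. Discarding the largest coordinate differences is a known device in robust search [10]. Let $x_{(m)}$ be the $m$th smallest of $|x_1|,\dots,|x_d|$.

**Lemma 5.** *If $\|\cdot\|_*$ is a norm with $\|x\|_*\ge\|x\|_\infty$, then*
$$\|x\|=\left(\|x\|_*^f+(2-2^f)\,x_{(m)}^f\right)^{1/f}\tag{8}$$
*is an $f$-norm.*

*Proof.* Suppose $u=\|x\|_*\ge v=\|y\|_*$. Concavity gives $(u+v)^f\le u^f+(2^f-1)v^f$. Also $(x+y)_{(m)}\le x_{(m)}+v$. Therefore
$$\|x+y\|^f\le u^f+(2^f-1)v^f+(2-2^f)\left(x_{(m)}^f+v^f\right)=\|x\|^f+v^f\le\|x\|^f+\|y\|^f.\qquad∎$$

Below, $z$ denotes the difference of two independent uniform points of $(0,1)^d$. Its coordinates have density $1-|t|$ on $(-1,1)$.

**Theorem 3.** *Take $m=\lceil\varepsilon d/2\rceil$ in (8).*

*(a) With $\|\cdot\|_*=L_\infty$, the accuracy is at least $1-2/d$ whenever*
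$$\varepsilon\ge30\,(2-2^f)^{-1/f}\left(\frac{\ln(Nd)}d\right)^{\min\{1,\,1/(2f)\}}.$$

*(b) There is a norm $\|\cdot\|_*$, depending only on $d$, for which the accuracy tends to 1 whenever $N$ is fixed and $\varepsilon/\varepsilon_f(d)\to\infty$.*

*Proof.* Chernoff's bound and a union bound over sets of $m$ coordinates give
$$P[Y_{(m)}\ne0]\le e^{-\varepsilon d/8},\qquad P\left[z_{(m)}\le\frac{\varepsilon}{30}\right]\le\binom dm\left(\frac{\varepsilon}{15}\right)^m\le\left(\frac{2e}{15}\right)^m\le e^{-m}.\tag{9}$$

(a) Put $A=\ln(Nd)$. Since $\varepsilon\le1$, the hypothesis implies $A<d$, $\varepsilon d\ge30A$ and $(2-2^f)(\varepsilon/30)^f\ge\sqrt{A/d}$. Thus $\|Y\|\le1$ except with probability $e^{-A}$.

For an unrelated record, $P[\|z\|_\infty\le1-\sqrt{A/d}]=(1-A/d)^d\le e^{-A}$. Together with (9), this shows that, except with probability $2e^{-A}$,
$$\|z\|^f>1-\sqrt{A/d}+(2-2^f)(\varepsilon/30)^f\ge1.$$
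The total failure probability is at most $2Ne^{-A}=2/d$.

(b) Put $n=\lceil d^{1/4}\rceil$ and $\varphi(t)=\sum_{j=1}^nt^j$. Since $E|z_1|^j=2/((j+1)(j+2))$, the mean $b=E\varphi(|z_1|)$ is at most 1. Let $\|\cdot\|_\varphi$ be the norm with unit ball $\{x:\sum_i\varphi(|x_i|)\le db\}$. On this ball $|x_i|\le d^{1/n}\le5$, so we may take $\|\cdot\|_*=5\|\cdot\|_\varphi$.

For $0<|\gamma|\le1/n$, the variable $\varphi((1+\gamma)|z_1|)$ has second moment at most $2e^2\sum_{i,j\le n}(i+j)^{-2}\le C\ln d$. Its mean differs from $b$, in the direction of $\gamma$, by at least
$$\sum_{j\le n}\frac{j|\gamma|}{(j+1)(j+2)}\ge c|\gamma|\ln d.$$
For $0<\gamma\le1/n$, Chebyshev's inequality gives
$$P[\|(1+\gamma)z\|_\varphi\le1]+P[\|(1-\gamma)z\|_\varphi>1]\le\frac{C}{\gamma^2d\ln d}.$$
Hence $\|z\|_*^f=5^f+O_P((d\ln d)^{-1/2})$.

The same upper bound holds for $\|Y\|_*^f$, because $Y$ is distributed as $z$ with some coordinates set to zero. The hypothesis gives $\varepsilon d\to\infty$ and $\varepsilon^f\sqrt{d\ln d}\to\infty$. By (9), with probability tending to 1, the second term of (8) vanishes for $Y$ and exceeds $c\varepsilon^f$ for every other record. This gap dominates the fluctuations of the first term. ∎

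The matching lower bound needs a small-ball estimate. Its proof adapts arguments of Borell [4] and Latała [12]. See [14] for related inequalities for quasi-norms.

**Lemma 6.** *Let $\nu=\|\cdot\|^f$ for an $f$-norm, and choose $r>0$ with $P[\nu(z)\le r]=2/3$. Then:*

*(a) $P[\nu(z)\le ur]\to0$ as $u\downarrow0$, uniformly in $d$ and in the $f$-norm;*

*(b) $E\nu(w)\le Cr$ for every random vector $w$ with independent symmetric coordinates in $[-1,1]$.*

*Proof.* Level sets of $\nu$ are null by homogeneity, so $r$ exists. The law of $z$ is log-concave, and
$$\theta\{\nu>2r\theta^{-f}\}+(1-\theta)\{\nu\le r\}\subset\{\nu>r\}.$$
Theorem 1 with $\theta=1/t$ gives $P[\nu(z)>2rt]\le2^{-t}$ for $t>1$. Consequently $E\nu(z)\le Cr$, and the shell $S=\{r\le\nu\le8r\}$ has probability at least $1/3-1/16>1/4$.

(a) Let $K=\{\nu\le ur\}$. For each $j\ge1$ with $20^{-j}\ge2u$, choose $\theta$ with $\theta^f=20^{-j}$. Then
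$$\theta S+(1-\theta)K\subset\{20^{-j}r/2\le\nu\le9\cdot20^{-j}r\}.$$
These sets are disjoint for different $j$. By Theorem 1, each has probability at least $\min\{1/4,P[z\in K]\}$. Their number tends to infinity as $u\downarrow0$, which proves (a).

(b) Write $w_i=\zeta_i|w_i|$, where $\zeta$ is a uniform sign vector independent of the absolute values. Expand $|w_i|=\sum_{j\ge1}2^{-j}b_{ij}$ with $b_{ij}=\pm1$. For each $j$, the vector $(\zeta_ib_{ij})_i$ has the law of $\zeta$. Hence $E\nu(w)\le\sum_j2^{-jf}E\nu(\zeta)$.

Let $X$ be uniform on the cube, and put $X'_i=X_i+1/2\bmod1$. Then $X'$ is also uniform, and $X-X'$ has the law of $\zeta/2$. Subtracting an independent uniform point from both $X$ and $X'$ gives $E\nu(\zeta/2)\le2E\nu(z)\le Cr$. ∎

**Theorem 4.** *If $d\to\infty$ and $\varepsilon/\varepsilon_f(d)\to0$, then $\mathrm{Acc}(\|\cdot\|)\le1/N+o(1)$, uniformly over all $f$-norms and all $N$.*

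*Proof.* Accuracy is nonincreasing in $N$, so it suffices to treat each fixed $N$. If $f\le1/2$, then $\varepsilon d\to0$. With probability $1-o(1)$ no attribute survives, and the claim follows by symmetry.

Let $f>1/2$. Choose $\gamma\ge1/d$ with $\varepsilon^f/\gamma\to0$ and $\gamma\sqrt{d\ln d}\to0$. Let $z^1,\dots,z^N$ be the differences between $N$ independent uniform records and an independent uniform query $q$.

We construct $Y$ from $z^1$ coordinatewise. When the query coordinate is $a$, send $t\in I_a$ to
$$\frac{(t-\varepsilon(1-a))_+-(-t-\varepsilon a)_+}{1-\varepsilon}.$$
This map carries $P_a$ to $Q_a$ and moves each point by at most $\varepsilon$. It changes sign under $(a,t)\mapsto(1-a,-t)$. Thus $z^1=Y+\varepsilon w$, where $w$ has independent symmetric coordinates in $[-1,1]$.

With the notation of Lemma 6, for each $u>0$,
$$P\left[\varepsilon^f\nu(w)>f\gamma\,\nu(z^1)\right]\le P[\nu(z^1)\le ur]+\frac{C\varepsilon^f}{\gamma u}.$$
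Let $d\to\infty$ and then $u\downarrow0$. With probability $1-o(1)$, we find that $\nu(Y)\ge(1-f\gamma)\nu(z^1)\ge(1-\gamma)^f\nu(z^1)$. Therefore
$$\mathrm{Acc}(\|\cdot\|)\le P\left[\|(1-\gamma)z^1\|<\min_{j\ge2}\|z^j\|\right]+o(1).\tag{10}$$

It remains to remove the factor $1-\gamma$. The vectors $(z_i^1,\dots,z_i^N)$, $1\le i\le d$, are independent, with density
$$\psi(t)=\left(1-\max\{0,t_1,\dots,t_N\}+\min\{0,t_1,\dots,t_N\}\right)_+.$$
Multiplying the first entry by $1-\gamma$ gives a density $\psi_\gamma$. It vanishes wherever $\psi$ does, and $|\psi_\gamma-\psi|\le C\gamma$. Since $1-\psi$ is homogeneous on the support of $\psi$, the set $\{0<\psi<u\}$ has volume at most $C_Nu$. It follows that
$$\int\left(\sqrt{\psi_\gamma}-\sqrt\psi\right)^2\le C\int_{\psi>0}\min\{\gamma,\gamma^2/\psi\}\le C_N\gamma^2\ln(1/\gamma)=o(1/d).$$
Squared Hellinger distance is subadditive under products, so the two $d$-fold product laws are $o(1)$ apart in total variation. We may therefore remove $1-\gamma$ from (10). By exchangeability, the remaining probability is at most $1/N$. ∎

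**Corollary 3.** *Let $N$ be fixed and $\varepsilon=d^{-b}$, where $1/2<b<\min\{1,1/(2f)\}$. Every norm, and every fixed $L_k$ with $k>0$, has accuracy at most $1/N+o(1)$. The $f$-norm of Theorem 3(a) has accuracy tending to 1.*

*Proof.* Apply Corollary 1 with $\tau=0$, and Theorem 3(a). ∎

This $f$-norm lies between $L_\infty$ and $(3-2^f)^{1/f}L_\infty$, and the factor tends to 1 as $f\uparrow1$. Thus an arbitrarily small fixed distortion of $L_\infty$, the weakest metric in the experiments of [1], can outperform every norm.

## 4 Numerical Values

For uniform data, direct integration gives
$$\mu_k=\frac2{(k+1)(k+2)},\qquad\sigma_k^2=\frac1{(k+1)(2k+1)}-\frac2{(k+1)^2}\left(\frac1{2k+3}+\frac{\Gamma(k+2)^2}{\Gamma(2k+4)}\right).$$
Table 2 evaluates the limits in Corollary 1 from these formulas.

**Table 2.** Limiting accuracy for uniform data, $N=2$ and $\varepsilon=d^{-1/2}$

| Distance | $\mu_k$ | $\sigma_k^2$ | $\kappa_k$ | Accuracy |
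|---|---|---|---|---|
| $L_3$ | $1/10$ | $109/5040$ | 0.680 | 68.5% |
| $L_2$ | $1/6$ | $1/30$ | 0.913 | 74.1% |
| $L_1$, and the supremum over all norms | $1/3$ | $1/20$ | 1.491 | 85.4% |
| $L_{1/2}$ | $8/15$ | $1/9-\pi/48$ | 2.496 | 96.1% |
| Theorem 3(a), any fixed $f<1$ | | | | 100% |

Since $\kappa_1^2=20/9$, the threshold of Corollary 2 is $\varepsilon^2d=0.9\ln N$.

Theorem 2 does require the norm to be independent of the query. Let $m(a)$ and $v(a)$ be the mean and variance of $|z|$ under $P_a$, and weight coordinate $i$ of $L_1$ by $m(q_i)/v(q_i)$. The proof of Corollary 1 then replaces $\kappa_1^2=(Em)^2/Ev$ by $E[m^2/v]$. For uniform data this is strictly larger by the Cauchy–Schwarz inequality, because $m/v$ equals 12 at the center and tends to 6 at the endpoints.

## 5 Conclusions and Summary

In the masking model, the two recommendations of [1] have different limits. For the distributions of Section 2 and $\ln N=o(d/\ln^2d)$, no norm fixed in advance improves on the Manhattan metric by more than a vanishing amount. For uniform data and fixed $N$, each fractional metric can be improved polynomially within its own class, down to the threshold $\varepsilon_f(d)$ and no further. The construction uses the fact that surviving entries are reproduced exactly, and we do not claim the same gain for other kinds of noise. We leave open whether the logarithm in (2) can be removed.

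## Appendix

**Proof of Lemma 2.** Recall that $\eta=C_0\varepsilon$ and $B(u)=u-\eta\ln(2-\ln u)$. We must show that
$$\int\left[Q_a(B\circ g)-B(R_ag)\right]\rho(a)\,\mathcal F(da)\le C\varepsilon H(\rho).$$
Until the last step, all constants are independent of $C_0$.

Put $G=2-\ln g$, a convex function with values in $[2,L+2]$, and let $\ell=\ln G$. Write $\langle x\rangle=\min\{|x|,1\}$, which is subadditive. Define
$$b(z)=\langle\ell(z)-\ell(0)\rangle,\qquad W=\int_{-1}^1b(z)^2(1-|z|)\,dz.$$

We have $B\circ g=\beta(\ell)$, where $\beta(x)=\exp(2-e^x)-\eta x$. On $[\ln2,\ln(L+2)]$, the function $\beta$ is decreasing and has oscillation at most 2. It also satisfies $|\beta'|\le3$ and $|\beta''|\le4$. Hence $h=\beta(\ell)-\beta(\ell(0))$ satisfies $|h|\le3b$. Since $h(0)=0$,
$$Q_a(B\circ g)-B(R_ag)=A(a)-\eta\,\Gamma(a),\tag{11}$$
where
$$A(a)=\int hs_a\,dz,\qquad\Gamma(a)=R_a\ell-\ln(2-\ln R_ag).$$
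We compare both terms with $W$.

*Step 1: $W$ is controlled by the oscillation on the intervals $I_a$.* Put
$$\mathcal E=\int_0^1\iint_{I_a^2}\langle\ell(z)-\ell(z')\rangle^2\,dz\,dz'\,da=\iint k(z,z')\langle\ell(z)-\ell(z')\rangle^2\,dz\,dz',$$
where $k(z,z')=(1-\max\{0,z,z'\}+\min\{0,z,z'\})_+$. We claim that $W\le C\mathcal E$.

Let $J=[-1/4,1/4]$. Since $k\ge1/2$ on $J^2$, some value $m$ of $\ell$ satisfies $\int_J\langle\ell-m\rangle^2\le4\mathcal E$. For $z\in(0,1)$ and $z'\in(0,1/4)$ we have $k\ge\frac34(1-z)$, so
$$(1-z)\langle\ell(z)-m\rangle^2\le\tfrac83k(z,z')\langle\ell(z)-\ell(z')\rangle^2+2\langle\ell(z')-m\rangle^2.$$
Integrate over $z$ and $z'$, and repeat on the negative side. This gives $\int\langle\ell-m\rangle^2(1-|z|)\,dz\le C\mathcal E$.

It now suffices to prove $\langle\ell(0)-m\rangle\le10r$, where $r=\sqrt{48\mathcal E}$. We may assume $r<1/10$. Choose $z_1\in(-1/4,0)$, $z_2\in(0,1/12)$ and $z_3\in(1/6,1/4)$ with $|\ell(z_j)-m|\le r$. Convexity gives
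$$G(z_2)-|G(z_3)-G(z_2)|\le G(0)\le\max\{G(z_1),G(z_2)\}.$$
Thus $1-4r\le e^{-m}G(0)\le e^r$, and the claim follows.

*Step 2: a lower bound for $\Gamma$.* The function $t\mapsto e^{-1/t}$ is convex on $(0,1/2]$. Jensen's inequality applied to $1/G$ gives $2-\ln R_ag\le1/R_a(e^{-\ell})$. Hence $\Gamma(a)\ge\ln R_ae^{-(\ell-R_a\ell)}$.

Put $V(a)=R_a\langle\ell-R_a\ell\rangle^2\in[0,1]$. The inequality $e^{-x}\ge1-x+\langle x\rangle^2/3$ yields
$$\Gamma(a)\ge\ln(1+V(a)/3)\ge V(a)/4.$$
By subadditivity, $\iint\langle\ell(z)-\ell(z')\rangle^2R_a(dz)R_a(dz')\le4V(a)$. The densities of $R_a$ and $\mathcal F$ are bounded below, so $\int V\,d\mathcal F\ge c\,\mathcal E\ge cW$. Since $\rho\ge\frac12-(\sqrt\rho-1)^2$, we conclude that
$$\int\Gamma\rho\,d\mathcal F\ge c_1W-H(\rho)/4.\tag{12}$$

*Step 3: an upper bound for the mean of $A$.* We claim that
$$\int A\,d\mathcal F=\int hs\,dz\le C\varepsilon W.\tag{13}$$
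This is immediate if $W\ge1/200$. Otherwise there are $z_+\in(1/4,1/2)$ and $z_-\in(-1/2,-1/4)$ with $b(z_\pm)^2\le8W\le1/25$.

The convex function $v_0=G/G(0)-1$ vanishes at zero and satisfies $|v_0(z_\pm)|\le e^{1/5}-1<1/4$. Since $v_0(z)/z$ is nondecreasing, $|v_0(z)|\le|z|$ on $[z_-,z_+]$. Put $v(z)=\min\{v_0(z),|z|\}$. Then $|v|\le1$, and $v$ satisfies the hypothesis of (1).

Where $v\ne v_0$, we have $v_0(z)>|z|>1/4$, and so $b>1/5$. Where $b\le1/5$, we therefore have $v=e^{\ell-\ell(0)}-1$, and Taylor's formula gives
$$|h-\beta'(\ell(0))\,v|\le Cb^2.$$
The same inequality holds where $b>1/5$, because its left side is at most 5. Since $|s(z)|\le C\varepsilon(1-|z|)$,
$$\int hs\le\beta'(\ell(0))\int vs+C\varepsilon W.$$
The first term on the right is nonpositive by (1). This proves (13).

*Step 4: conclusion.* Put $\alpha(a)=\int_{I_a}b\,dz\le1$. Then $|A|\le C\varepsilon\alpha$, and the Cauchy–Schwarz inequality gives $\int\alpha^2d\mathcal F\le CW$. Also,
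$$\alpha|\rho-1|\le(\sqrt\rho-1)^2+2\alpha|\sqrt\rho-1|\le2(\sqrt\rho-1)^2+\alpha^2.$$
Together with (13), this gives $\int A\rho\,d\mathcal F\le C_1\varepsilon(W+H(\rho))$. By (11) and (12), the expression in the lemma is at most
$$C_1\varepsilon\,(W+H(\rho))-C_0\varepsilon\,(c_1W-H(\rho)/4).$$
Choosing $C_0=C_1/c_1$ cancels $W$ and proves the lemma. ∎
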